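# Voluntary Wardropian Cycles cut the worst-case inefficiency of degree-$d$ polynomial networks from $d/\ln d$ to $d/\ln^2 d$, which is asymptotically the limit for small drivers without payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Wardropian Cycles rotate drivers over system-optimal routes and equalise average travel times within each origin–destination (OD) pair. With several pairs, some of them lose and may refuse to take part. We ask how much of the Price of Anarchy can be removed when every driver may leave and no money changes hands. Drivers are small and patient, they minimise expected time, and stability is required up to an arbitrarily small tolerance. Suppose that a driver leaves for a fixed, renewable term, and that the dispatcher commits to a response which does not depend on who left. For nondecreasing convex link times with convex derivative, we find the exact worst-case ratio between the best stable plan and the System Optimum. On every network this guarantee is met by a Wardropian Cycle whose fallback keeps all mean flows but synchronises the drivers' turns.

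For quartic BPR functions the ratio is about 1.80, against a Price of Anarchy of about 2.15. For polynomials of degree at most $d$ with nonnegative coefficients it is $(1+o(1))\,d/\ln^2 d$, against $(1+o(1))\,d/\ln d$. No equilibrium of the repeated game improves this asymptotically, even with punishments aimed at individual drivers. For affine times and prescribed route sets, the worst case remains exactly $4/3$ under every such punishment.

## 1. Introduction

Connected autonomous vehicles make it technically possible to load a network according to the System Optimum (SO). The harder problem is to make drivers agree. Hoffmann et al. (2025) removed one objection: if the drivers of an OD pair take turns on its routes, they all obtain the same average time. With a single pair, this time is no longer than in User Equilibrium (UE).

A city has many pairs. In the Barcelona study of Hoffmann et al., about 17% of them are worse off in SO than in UE, and rotation within a pair cannot repair this. The authors therefore propose an *OD-fair* optimum, in which no pair loses relative to UE, and leave its study open. The question behind that proposal is how efficient a network can be made if participation must be voluntary.

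The answer depends on what a driver faces after leaving. Comparing with UE assumes that the system reverts to UE, and we show that this gives no worst-case improvement. A dispatcher has better options, as the following example shows.

> **A synchronised fallback – illustrative example**
>
> Four units of commuters choose between a main road with time $y^4$ and a bypass with time $397+y$, where $y$ is the load. Three units of residents can use only the bypass. In UE the commuters take the main road (time 256) and the residents need 400.
>
> In SO one unit of commuters takes the bypass. A four-day cycle gives each commuter an average of 161, and the total time falls from 2224 to 1847. Residents now need 401. Any diversion hurts them, so UE is the only OD-fair assignment.
>
> The dispatcher announces the following rule. While anybody is out of the system, commuters still take the bypass with probability $1/4$, but *all on the same, unannounced days*. A commuter who leaves then expects at least 192, and a resident who leaves expects 401. Nobody gains by leaving, so the fallback is never run.

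This fallback changes no mean flow and singles nobody out. It works because travel times are convex in the load. We show that fallbacks of this kind are worst-case optimal among all *impartial* responses, that is, those which ignore the identity of the leaver.

For small drivers and without payments, the contributions are:

- an exact formula for the worst-case efficiency of impartial schemes, for convex link times with convex derivative (Theorem 2.4);
- a matching construction on every network, which runs a single flow as a Wardropian Cycle;
- the tight asymptotic value $d/\ln^2 d$ for the best equilibrium of repeated routing with polynomial link times, whether or not punishments are targeted (Theorem 3.2);
- affine instances with prescribed route sets in which UE is the only individually rational outcome and costs almost $4/3$ of the optimum (Theorem 2.8).

For fixed $d\ge2$ we do not determine the exact constant under targeted punishments. For quartic BPR functions it lies between 1.47 and 1.80.

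### 1.1 Background

The Price of Anarchy (PoA) is $4/3$ for affine link times (Roughgarden and Tardos, 2002). For a class $\mathcal L$ of the kind considered below, it equals

$$
\mathrm{PoA}(\mathcal L)=\sup\frac{x\ell(x)}{z\ell(z)+(x-z)\ell(x)}, \tag{1}
$$

where the supremum is over $\ell\in\mathcal L$ and $0\le z\le x$ with $x\ell(x)>0$. For polynomials of degree $d$ this is $(1+o(1))\,d/\ln d$ (Roughgarden, 2003; Correa et al., 2004). Our formula adds one term to the denominator.

That repetition can sustain cooperation is the content of the folk theorem (Fudenberg and Maskin, 1986). The closest routing result is due to La and Anantharam (2002), for finitely many users who split their flow. They sustain the optimum for a common OD pair, under a technical condition, and show that this can fail with several pairs. Scarsini and Tomala (2012) sustain efficient outcomes of repeated congestion games under imperfect monitoring, and Berliant (2020) applies the folk theorem to commuting. Blocq and Orda (2016) study the efficiency of bargaining on parallel links. To our knowledge, the worst-case loss of the best sustainable outcome with many OD pairs had not been determined.

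A dispatcher who reacts to non-participation is a mediator in the sense of Rozenfeld and Tennenholtz (2007) and Monderer and Tennenholtz (2009). Some reaction is necessary, since correlation alone does not change equilibrium costs in nonatomic games with a convex potential (Koessler et al., 2025). Jamróz et al. (2025) showed, for one OD pair with parallel routes, that a fleet can retain customers by making congestion unpredictable to outsiders. We use the same effect, but only as a threat and with the aim of lowering total time. Assignments that improve on UE for everyone also appear in the literature on Pareto-improving tolls (Lawphongpanich and Yin, 2010).

Two ingredients of our construction are classical. Routing a scaled copy of the optimum comes from Stackelberg routing (Roughgarden, 2004), and rounding many fractions with one random threshold underlies the Lovász extension (Lovász, 1983).

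Section 2 gives the model and the general theorems. Section 3 evaluates them for BPR functions and polynomials, and Section 4 concludes. Two proofs are deferred to the Appendix.

## 2. Methodology

An instance has a finite set of links $e$ and a finite set $W$ of OD pairs. Pair $w$ has demand $q_w>0$ and a nonempty finite route set $P_w$. This may be the set of all its simple paths or a prescribed subset.

A feasible flow $f$ splits each demand over its routes. We write $f^w$ for the flow of pair $w$, $f^w_e$ for its load on $e$, and $f_e=\sum_w f^w_e$. Route times and total time are

$$
t_p(f)=\sum_{e\in p}\ell_e(f_e),\qquad C(f)=\sum_e f_e\,\ell_e(f_e).
$$

Let $C^*=\min_f C(f)$.

**Definition 2.1.** A class $\mathcal L$ of functions $\ell:[0,\infty)\to[0,\infty)$ is **admissible** if:

- each $\ell$ is twice continuously differentiable, and $\ell'$ is nonnegative, nondecreasing and convex;
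- $\mathcal L$ contains all nonnegative constants and is closed under multiplication by positive numbers.

Examples are the class $\mathcal P_d$ of polynomials of degree at most $d$ with nonnegative coefficients, and the BPR functions $a+by^k$ with $a,b\ge0$ and a fixed power $k=1$ or $k\ge2$. All link times below belong to an admissible class.

### 2.1 Three degrees of consent

A multi-day plan is summarised by a *lottery* $\mu$, a probability distribution on feasible flows that records how often each is used. A single flow is a special case. Put

$$
c_w(\mu)=\frac1{q_w}\,\mathbb E_\mu\sum_{p\in P_w}f_p\,t_p(f),\qquad
b_w(\mu)=\min_{p\in P_w}\mathbb E_\mu\, t_p(f),\qquad
C(\mu)=\mathbb E_\mu C(f).
$$

Thus $c_w$ is the average time of a participant. The value $b_w$ is the best expected time of an outsider who knows the lottery but not the day's draw.

**Definition 2.2 (Price of Consent).** A lottery $\mu$ is

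1. **OD-fair** if $c_w(\mu)\le b_w(f^{UE})$ for all $w$;
2. **impartially sustainable** if there is one lottery $\nu$, the *fallback*, with $c_w(\mu)\le b_w(\nu)$ for all $w$;
3. **individually rational** if $c_w(\mu)\le v_w:=\max_\nu b_w(\nu)$ for all $w$.

For each notion, the **Price of Consent** of $\mathcal L$ is the supremum, over instances with link times in $\mathcal L$ and $C^*>0$, of the least ratio $C(\mu)/C^*$ among lotteries with that property. We denote the three prices by $\Pi_{\rm fair}$, $\Pi_{\rm imp}$ and $\Pi_{\rm ir}$.

Each property implies the next, and UE is OD-fair. Hence

$$
\Pi_{\rm ir}\le\Pi_{\rm imp}\le\Pi_{\rm fair}\le\mathrm{PoA}.
$$

### 2.2 Consent in the repeated game

We now connect these definitions with the decisions of individual drivers. Split the demand $q_w$ among $Q_w$ drivers of weight $q_w/Q_w$. A driver's cost is her expected average time, where day $j\ge1$ has weight $(1-\delta)\delta^{j-1}$. The same weights turn any course of play into a lottery, its *outcome*.

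In a *scheme*, the dispatcher privately draws a route for every driver each day, and enrolled vehicles follow it. On any morning, before the draw, a driver may leave for a renewable term of $T$ days, where $T$ is fixed by the scheme. While out, she chooses her routes freely but does not see the day's draw. There are no payments.

A scheme is *impartial* if the law of its draw depends only on the date, on past draws and on the number of drivers out on each day up to and including today. It is *$\varepsilon$-stable* if, after every history, no driver can save more than $\varepsilon$ by leaving once or repeatedly, given that the others do not leave again.

**Proposition 2.3.** Fix an instance.

(i) Let the flow $x$ be impartially sustainable and let $\varepsilon>0$. For all sufficiently small driver weights there is an impartial scheme that is $\varepsilon$-stable for all $\delta$ close enough to 1. When everyone is enrolled, each pair follows a Wardropian Cycle and the daily total time is at most $C(x)+\varepsilon$.

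(ii) Let $\varepsilon$ and the driver weights tend to zero, with arbitrary discount factors. Every weak limit of outcomes of $\varepsilon$-stable impartial schemes is impartially sustainable.

(iii) In the same limit, every weak limit of outcomes of $\varepsilon$-Nash equilibria of the repeated routing game is individually rational. Any monitoring and any dispatcher are allowed, provided that there are no payments and each driver can choose her daily route without the others learning it in advance.

The proof is a folk-theorem argument, given in Appendix A. By (iii), $\Pi_{\rm ir}$ limits every voluntary money-free arrangement. This includes those that enrol only some drivers or steer traffic against a particular defector.

### 2.3 The exact price of impartial consent

For $0\le z\le x$ define

$$
I_\ell(z,x)=\int_z^x\sqrt{\ell'(x)-\ell'(y)}\;dy .
$$

**Theorem 2.4.** For every admissible class $\mathcal L$,

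$$
\Pi_{\rm imp}(\mathcal L)=\Gamma(\mathcal L):=\sup\frac{x\ell(x)}{z\ell(z)+(x-z)\ell(x)+I_\ell(z,x)^2}, \tag{2}
$$

with the supremum taken as in (1). More precisely:

(a) If $\Gamma(\mathcal L)<\infty$, every instance has an impartially sustainable *single flow* of cost at most $\Gamma(\mathcal L)\,C^*$. Its fallback uses at most $|W|+1$ flows, and their mean is the sustained flow.

(b) No smaller factor is possible, even with arbitrary lotteries, on networks with one destination in which all paths are allowed.

We prove (a) in Section 2.4 and (b) in Section 2.5.

### 2.4 Synchronised fallbacks always suffice

Each pair $w$ will follow the optimum with a share $\theta_w$ of its demand and send the rest on routes that an outsider would choose. In the fallback, a single random number decides which pairs follow the optimum in full. We first bound the effect of this on one link.

**Lemma 2.5.** Let $\ell$ belong to an admissible class. Let $\theta_w\in(0,1]$ and $s_w,z_w\ge0$ for $w\in W$. For $U$ uniform on $(0,1)$, put

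$$
H=\sum_{w:\,U<\theta_w}z_w+\sum_{w:\,U\ge\theta_w}s_w,\qquad z=\sum_w z_w,\qquad x=\mathbb EH,
$$

$$
M=\sum_w\frac{1-\theta_w}{\theta_w}\,s_w,\qquad J=\mathbb E\,\ell(H)-\ell(x).
$$

If $z<x$, then $MJ\ge I_\ell(z,x)^2$.

*Proof.* Let $F(y)=\Pr(H<y)$. For $y>z$ we have $F(y)\ge\min_w\theta_w>0$. Put

$$
\Delta=x-z,\qquad p=\frac1\Delta\int_z^xF\in(0,1],\qquad A=\int_z^x\frac1F .
$$

The Cauchy–Schwarz inequality gives $\Delta\le pA$. Since $\mathbb EH=x$,

$$
\int_x^\infty(1-F)=\mathbb E(H-x)_+=\mathbb E(x-H)_+\ge p\Delta. \tag{3}
$$

*Step 1: a bound on $M$.* Number the pairs so that $\theta_1\le\theta_2\le\cdots$, and let $y_k=z+s_1+\dots+s_k$, with $y_0=z$. If $U<\theta_k$, then $H\le y_{k-1}$. Hence $F\ge\theta_k$ on $(y_{k-1},y_k]$, an interval of length $s_k$. Beyond $y_{|W|}$ we have $F=1$. Using (3) and $\Delta\le pA$,

$$
M\ge\int_z^\infty\frac{1-F}{F}\ge A-\Delta+p\Delta\ge(1-p+p^2)A. \tag{4}
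$$

*Step 2: a bound on $J$.* Let $\varphi(y)=|\ell'(y)-\ell'(x)|$. We have $J=\mathbb E[\ell(H)-\ell(x)-\ell'(x)(H-x)]$, and the bracket is the integral of $\varphi$ over the interval between $x$ and $H$. Therefore $J\ge J^-+J^+$, where

$$
J^-=\int_z^x\varphi F,\qquad J^+=\int_x^\infty\varphi\,(1-F).
$$

Let $\kappa=\ell''(x)\ge0$. Convexity of $\ell'$ gives $\varphi(y)\ge\kappa(y-x)$ for $y\ge x$, and $\varphi(y)\le\kappa(x-y)$ for $y\le x$. By (3),

$$
J^+\ge\tfrac\kappa2\,\mathbb E\big[(H-x)_+^2\big]\ge\tfrac\kappa2\,p^2\Delta^2 .
$$

Since $x-y$ is decreasing in $y$ and $F$ is nondecreasing, Chebyshev's integral inequality gives

$$
J^-\le\kappa\int_z^x(x-y)F(y)\,dy\le\tfrac\kappa2\,p\Delta^2 .
$$

Thus $J^+\ge pJ^-$, and $J\ge(1+p)J^-$.

*Step 3: the product.* Multiply the last bound by (4) and apply Cauchy–Schwarz:

$$
MJ\ge(1+p^3)\,AJ^-\ge\Big(\int_z^x\sqrt\varphi\Big)^2=I_\ell(z,x)^2.\qquad\blacksquare
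$$

*Proof of Theorem 2.4(a).* Let $z$ be an optimal flow. For $\theta\in[0,1]^W$ and a feasible flow $s$, define the random flow $h$ by

$$
h^w=\begin{cases}z^w&\text{if }U<\theta_w,\\ s^w&\text{if }U\ge\theta_w,\end{cases}
$$

with one uniform $U$ for all pairs. Its law $\nu$ has at most $|W|+1$ values. Its mean $x$ is given by $x^w=\theta_wz^w+(1-\theta_w)s^w$. Put

$$
L_e=\mathbb E\,\ell_e(h_e),\qquad J_e=L_e-\ell_e(x_e).
$$

Both are continuous in $(\theta,s)$, and $J_e\ge0$ by Jensen's inequality.

*Choosing the shares.* Fix $\varepsilon>0$ and let

$$
g_w=\sum_eL_es^w_e-\sum_e\ell_e(x_e)x^w_e+\varepsilon .
$$

Map $(\theta,s)$ to the set of all $(\theta',s')$ such that:

- $\theta'_w$ is the projection of $\theta_w+g_w$ onto $[0,1]$;
- $s'$ uses only routes that are shortest for the link lengths $L_e$.

This correspondence acts on a compact convex set, has nonempty convex values and has a closed graph. By Kakutani's theorem it has a fixed point, which we now consider.

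If $\theta_w=0$, then $x^w=s^w$ and $g_w\ge\varepsilon$, contradicting the fixed-point condition. So every $\theta_w$ is positive. The same condition then gives $g_w\ge0$, with equality whenever $\theta_w<1$. Since $\sum_eL_es^w_e=q_wb_w(\nu)$, we obtain

$$
c_w(x)\le b_w(\nu)+\varepsilon/q_w\quad\text{for all }w. \tag{5}
$$

*Bounding the cost.* If $\theta_w<1$, the equation $g_w=0$ reads

$$
\theta_w\sum_e\ell_e(x_e)(z^w_e-s^w_e)=\sum_eJ_es^w_e+\varepsilon .
$$

As $z^w-x^w=(1-\theta_w)(z^w-s^w)$, it follows that

$$
\sum_e\ell_e(x_e)(z^w_e-x^w_e)\ge\frac{1-\theta_w}{\theta_w}\sum_eJ_es^w_e .
$$

This also holds for $\theta_w=1$, when both sides vanish. Sum over $w$ and write $M_e=\sum_w\frac{1-\theta_w}{\theta_w}s^w_e$. We get $\sum_e\ell_e(x_e)(z_e-x_e)\ge\sum_eM_eJ_e$, and hence

$$
C^*\ge\sum_e\Big[z_e\ell_e(z_e)+(x_e-z_e)\ell_e(x_e)+M_eJ_e\Big].
$$

If $z_e\ge x_e$, the bracket is at least $x_e\ell_e(x_e)$ by monotonicity. If $z_e<x_e$, it is at least $x_e\ell_e(x_e)/\Gamma$ by Lemma 2.5 and the definition of $\Gamma$. Since $\Gamma\ge1$, we conclude that $C(x)\le\Gamma C^*$.

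Finally, let $\varepsilon\to0$ along a sequence for which the fixed points converge. The cost bound and (5) pass to the limit by continuity. $\blacksquare$

### 2.5 No impartial scheme does better

The worst case is the introductory example with many bypasses of different lengths. The residents of each bypass prevent the fallback from using it much less than the plan does. In the limit, this leaves variability as the only deterrent.

*Proof of Theorem 2.4(b).* Fix $\ell,z,x$ for which the ratio in (2) exceeds 1. Then $0<z<x$ and $\ell'(x)>0$. For an integer $N\ge1$ and $\eta>0$, put

$$
m=\frac{x-z}N,\qquad \rho=\frac{\ell'(x)}{\ell'(x+m)},\qquad \varphi_i=\ell'(x)-\rho\,\ell'(x-im)\ge0,
$$

$$
I_N=m\sum_{i=1}^N\sqrt{\varphi_i},\qquad r_i=I_N\sqrt{\varphi_i}+\eta .
$$

These choices ensure that

$$
m\sum_i\varphi_i/r_i<1. \tag{6}
$$

The network has one destination and the following parts.

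- A main link with time $\ell$ ends at the destination. Demand $z$ starts at its tail.
- For $i=1,\dots,N$, commuter pair $i$ has demand $m$. Its origin is joined to the tail of the main link at zero time.
- Pair $i$ also has its own bypass: a link of constant time $\ell(x)+r_i$, followed by a link with time $\eta\ell$ into the destination.
- Residents with demand $x$ start at the tail of the last link of each bypass.

Let $y_i$ be the flow of pair $i$ on its bypass and $Y=\sum_iy_i$. Suppose that $\mu$ is sustained by $\nu$. Write $\theta_i=\mathbb E_\mu y_i/m$ and $\theta_i'=\mathbb E_\nu y_i/m$.

The residents' condition and convexity give

$$
\ell(x)+\ell'(x)m\theta_i\le\mathbb E_\mu\ell(x+y_i)\le\mathbb E_\nu\ell(x+y_i)\le\ell(x)+\ell'(x+m)m\theta_i' .
$$

Hence $\theta'_i\ge\rho\theta_i$.

Bypass $i$ is always slower than the main link by at least $r_i$. Therefore

$$
c_i(\mu)\ge\mathbb E_\mu\ell(x-Y)+\theta_ir_i\ge\ell(x)-\ell'(x)\,m\sum_j\theta_j+\theta_ir_i. \tag{7}
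$$

To bound $b_i(\nu)$, remove the flows $y_1,\dots,y_N$ from the main link one after another. While $y_j$ is being removed, the load is at least $x-jm$. Thus

$$
b_i(\nu)\le\mathbb E_\nu\ell(x-Y)\le\ell(x)-m\sum_j\theta_j'\,\ell'(x-jm).
$$

The condition $c_i(\mu)\le b_i(\nu)$ now yields $\theta_ir_i\le m\sum_j\theta_j\varphi_j$ for every $i$. With $G=\max_i\theta_ir_i$, this gives $G\le G\,m\sum_j\varphi_j/r_j$. By (6), $G=0$. So no commuter uses a bypass under $\mu$, and $C(\mu)\ge x\ell(x)$.

Sending all commuters to their bypasses shows that, for fixed $N$,

$$
C^*\le z\ell(z)+(x-z)\ell(x)+I_N^2+O(\eta).
$$

Let $\eta\to0$ and then $N\to\infty$. We have $\rho\to1$, so the Riemann sums $I_N$ tend to $I_\ell(z,x)$. This gives the ratio in (2). $\blacksquare$

**Remark 2.6.** The same network shows that $\Pi_{\rm fair}(\mathcal L)=\mathrm{PoA}(\mathcal L)$. Take $\ell,z,x$ with ratio above 1 in (1), and set $N=1$ and $r_1=\eta$. No commuter uses the bypass in UE, and any use of it hurts the residents. So UE is the only OD-fair lottery, and letting $\eta\to0$ gives the ratio in (1).

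### 2.6 Limits of targeted punishment

We now drop impartiality, so that a different threat may be used against each pair.

**Proposition 2.7.** For every admissible class, already on networks with two OD pairs and all paths allowed,

$$
\Pi_{\rm ir}(\mathcal L)\ge\sup\frac{x\ell(x)}{z\ell(z)+(x-z)\ell(x)+\ell'(x)(x-z)^2}. \tag{8}
$$

*Proof.* Use the network of Section 2.5 with $N=1$. Remove the residents, give their link time zero, and set $r_1=(x-z)\ell'(x)+\eta$. The main link never takes longer than $\ell(x)$, so $v_1\le\ell(x)$. Inequality (7) gives $c_1(\mu)\ge\ell(x)+\eta\theta_1$. Individual rationality therefore forces $\theta_1=0$ and $C(\mu)=x\ell(x)$. Sending all commuters to the bypass costs the denominator of (8) plus $\eta(x-z)$. Let $\eta\to0$. $\blacksquare$

For affine times, (8) gives only $8/7$. The true value is the full Price of Anarchy.

**Theorem 2.8.** We have $\Pi_{\rm ir}(\mathcal P_1)=4/3$. For every $\varepsilon>0$ there is an affine instance, with two prescribed routes per pair, in which UE is the only individually rational lottery and costs at least $(4/3-\varepsilon)C^*$.

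The proof, in Appendix B, arranges the pairs in levels. When a lower level takes its detour, it relieves some links of each higher level and loads others, and the two effects cancel exactly. The top level can therefore be neither rewarded nor threatened by the others, and it refuses to cooperate. The refusal then propagates downwards.

### 2.7 Summary and limitations

1. The model is static, demand is fixed, and drivers care only about expected time. The dispatcher is assumed to commit to the fallback.
2. Sustainability is a statement about incentives. A pair may lose relative to UE and still prefer to stay.
3. Impartial consent is unanimous, so it includes drivers with a single route. Theorem 2.4(b) uses this. Schemes that exempt such drivers are covered by the bounds on $\Pi_{\rm ir}$.
4. The statements about finitely many drivers hold for a fixed network as the drivers become small. We do not optimise the cycle length or the term $T$.
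5. Only Theorem 2.8 needs prescribed route sets. The upper bound holds for arbitrary route sets, and the other lower bounds allow all paths.

## 3. Results

### 3.1 BPR functions and low degrees

For $k\ge1$ let

$$
\gamma_k=\min_{0\le z\le1}\Big[z^{k+1}+1-z+k\Big(\int_z^1\sqrt{1-y^{k-1}}\,dy\Big)^2\Big]. \tag{9}
$$

**Corollary 3.1.** For BPR functions of power $k=1$ or $k\ge2$, we have $\Pi_{\rm imp}=1/\gamma_k$. For polynomials,

$$
\Pi_{\rm imp}(\mathcal P_d)=\max_{k\in\{1,\dots,d\}}1/\gamma_k .
$$

This is strictly below $\mathrm{PoA}(\mathcal P_d)$ for every $d\ge2$.

*Proof.* The triangle inequality for integrals with values in $\mathbb R^2$ gives $I_{\ell_1+\ell_2}^2\ge I_{\ell_1}^2+I_{\ell_2}^2$. So the denominator in (2) is superadditive in $\ell$, while the numerator is additive. It therefore suffices to consider monomials. Constants give ratio 1. For $y^k$ we may scale to $x=1$, which gives (9).

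For $k\ge2$, the last term of (9) is positive unless $z=1$, and $z=1$ does not minimise $z^{k+1}+1-z$. Hence $1/\gamma_k<\mathrm{PoA}(\mathcal P_k)\le\mathrm{PoA}(\mathcal P_d)$. Also $1/\gamma_1=4/3<\mathrm{PoA}(\mathcal P_2)$. $\blacksquare$

| Degree $d$ | $\mathrm{PoA}=\Pi_{\rm fair}$ | $\Pi_{\rm imp}$ | Lower bound on $\Pi_{\rm ir}$ |
|---|---|---|---|
| 1 | 4/3 | 4/3 | 4/3 (exact) |
| 2 | 1.63 | 1.51 | 1.26 |
| 3 | 1.90 | 1.66 | 1.37 |
| 4 (standard BPR) | 2.15 | 1.80 | 1.47 |

*Table 1. Worst-case ratios to the System Optimum. Decimals are rounded numerical values of the one-variable problems arising from (1), (9) and (8).*

### 3.2 General degree

**Theorem 3.2.** As $d\to\infty$, both $\Pi_{\rm ir}(\mathcal P_d)$ and $\Pi_{\rm imp}(\mathcal P_d)$ equal $(1+o(1))\,d/\ln^2d$.

*Proof.* In (8), take $\ell(y)=y^d$, $x=1$ and $z=1-(\ln d)/d$. The denominator is at most $(1+\ln d+\ln^2d)/d$. Hence

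$$
\Pi_{\rm ir}(\mathcal P_d)\ge\frac d{1+\ln d+\ln^2d}.
$$

For the upper bound, fix $\varepsilon\in(0,1)$ and let $k$ be large. The integral in (9) is at least

$$
\int_z^1(1-y^{k-1})\,dy\ge1-z-\frac1k .
$$

If $1-z\ge(1-\varepsilon)(\ln k)/k$, the last term of (9) is therefore at least $((1-\varepsilon)\ln k-1)^2/k$. Otherwise $z^{k+1}\ge k^{-1+\varepsilon-o(1)}$, which is larger still. Since $\varepsilon$ is arbitrary, $1/\gamma_k\le(1+o(1))\,k/\ln^2k$.

Each $\gamma_k$ is positive, and $k/\ln^2k$ eventually increases to infinity. Corollary 3.1 then gives $\Pi_{\rm imp}(\mathcal P_d)\le(1+o(1))\,d/\ln^2d$. The claim follows from $\Pi_{\rm ir}\le\Pi_{\rm imp}$. $\blacksquare$

Together with Proposition 2.3 and Theorem 2.4(a), this determines the asymptotic worst-case cost of the best equilibrium of repeated routing, for small patient drivers and vanishing tolerance. Repetition improves on the one-day game by a factor of $(1+o(1))\ln d$. An impartial Wardropian Cycle already achieves this improvement.

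## 4. Conclusions

With one OD pair, taking turns removes the whole Price of Anarchy. With many pairs and voluntary participation it cannot do so in general, and for impartial schemes formula (2) states exactly how much remains in the worst case. The worst-case gain over UE comes from the curvature of link times. It vanishes for affine times, and it also vanishes if the only response to a departure is a return to UE.

Three questions remain open.

**What is targeting worth at a fixed degree?** For $d\ge2$ we only place $\Pi_{\rm ir}$ between (8) and (2). For affine networks in which all paths are allowed, we only place it between $8/7$ and $4/3$.

**Can the cycle be computed quickly?** Our proof uses a fixed point and gives no polynomial-time algorithm.

**How much is sustainable in real cities?** Our bounds concern the worst case. The introductory example shows that the full optimum can be sustainable even when some pairs lose. It would be useful to know how often this happens on the standard test networks.

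## Appendix A. Proof of Proposition 2.3

Let $D$ bound all route times. By uniform continuity there is a number $\omega$, tending to zero with the largest driver weight, with the following property. Rounding a flow to whole drivers, or moving one driver, changes each of $t_p$, $c_w$ and $C$ by at most $\omega$.

**(i)** Let $\nu$ sustain $x$. Round $x$ to whole drivers. Within each pair, shift the drivers cyclically by one position per calendar day, as in Hoffmann et al. (2025). Over any $Q_w$ consecutive days, every driver of pair $w$ then has the same average time $\tilde c_w\le c_w(x)+\omega$.

The scheme follows this calendar on days when nobody is out. On other days it draws a fresh flow from $\nu$ and rounds it. This scheme is impartial.

Fix a history and a driver of pair $w$. After $T$ further days all other drivers are enrolled. From then on, each day she spends out costs her in expectation at least

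$$
b_w(\nu)-2\omega\ge\tilde c_w-3\omega .
$$

Her enrolled days form runs separated by at least $T$ days, so the first $n$ days meet at most $n/T+1$ runs. On a run, or an initial part of one, her total time differs from $\tilde c_w$ times its length by at most $Q_wD$.

Let $S_n$ be her expected total time over the first $n$ days after the history. Under any strategy,

$$
S_n\ge n\,(\tilde c_w-3\omega-Q_wD/T)-K,
$$

where $K=(T+Q_w)D$. If she does not leave again, then $S_n\le n\tilde c_w+K$. Her cost equals $(1-\delta)^2\sum_{n\ge1}\delta^{n-1}S_n$, so she can save at most

$$
3\omega+Q_wD/T+2K(1-\delta).
$$

This is below $\varepsilon$ for every $w$ if we take first the drivers small, then $T$ large, and then $\delta$ close to 1. The daily total time under the calendar is at most $C(x)+\omega$.

**(ii)** Let $\mu$ be the outcome of an $\varepsilon$-stable impartial scheme. Suppose that one driver stays out from the first day onwards. By impartiality, the discounted law $\nu$ of the drawn flows does not depend on who she is. By always taking a best route against $\nu$, a driver of pair $w$ secures cost at most $b_w(\nu)+\omega$.

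Averaging the stability condition over the drivers of $w$ gives

$$
c_w(\mu)\le b_w(\nu)+\omega+\varepsilon .
$$

The set of lotteries is weakly compact, and $c_w$ and $b_w$ are continuous. Passing to a subsequence along which $\nu$ also converges proves the claim.

**(iii)** By the minimax theorem there is a distribution $\sigma$ on $P_w$ with $\sum_p\sigma_pt_p(f)\le v_w$ for every feasible $f$. A driver of pair $w$ may draw her route from $\sigma$ privately and afresh each day. The others' routes on that day are independent of her draw, so her expected time is at most $v_w+\omega$. Every $\varepsilon$-Nash outcome therefore satisfies $c_w(\mu)\le v_w+\omega+\varepsilon$, and the claim follows in the limit. $\blacksquare$

## Appendix B. Proof of Theorem 2.8

The upper bound is the Price of Anarchy, so it remains to construct the instances.

**Parameters.** Fix integers $n\ge2$ and $N\ge1$, and let $\lambda=2n/(2n+1)$. For $1\le i\le N$ and $0\le j\le N$, put

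$$
m_i=\lambda^i,\qquad g_j=\frac1n\sum_{i=j+1}^Nm_i,
$$

$$
a_0=1,\qquad a_i=\frac1n\sum_{j<i}a_j=\frac1n\Big(1+\frac1n\Big)^{i-1},\qquad u_i=\frac1n\sum_{j<i}a_jg_j .
$$

Since $g_j$ decreases in $j$, we have $u_i\ge a_ig_i$.

**Instance.** For each $j\in\{0,\dots,N\}$ and $\alpha\in\{1,\dots,n\}^N$ there is a link $(j,\alpha)$ whose time at load $y$ is $a_jn^{-N}y$. For each level $i\in\{1,\dots,N\}$ and each $k\in\{1,\dots,n\}$ there is a pair $(i,k)$ with demand $m_i/n$ and two routes:

- its *usual route* consists of all links $(j,\alpha)$ with $j<i$ and $\alpha_i=k$;
- its *detour* consists of all links $(i,\alpha)$ and a private link of constant time $u_i-a_ig_i+a_im_i/n\ge0$.

Zero-time connectors turn these sets of links into prescribed paths of a directed network.

**Route times.** Let $y_{ik}$ be the detour flow of pair $(i,k)$. Write $Y_i=\sum_ky_{ik}$, $Y_0=0$ and $Y_{>i}=\sum_{j>i}Y_j$. The load of link $(j,\alpha)$ is

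$$
g_j+Y_j-\sum_{i>j}y_{i\alpha_i}.
$$

Summing over $\alpha$ with $\alpha_i=k$, the usual route of $(i,k)$ takes time

$$
\frac1n\sum_{j<i}a_j\Big(g_j+Y_j-y_{ik}-\frac1n\sum_{i'>j,\ i'\ne i}Y_{i'}\Big).
$$

For $1\le j<i$, the coefficient of $Y_j$ in this expression is $\frac1n\big(a_j-\frac1n\sum_{j'<j}a_{j'}\big)=0$. The detour time is obtained by summing over all $\alpha$. Altogether,

$$
t^{\rm usual}_{ik}=u_i-a_i\Big(y_{ik}+\frac{Y_{>i}}n\Big),\qquad
t^{\rm detour}_{ik}=u_i+a_i\Big(\frac{m_i}n+Y_i-\frac{Y_{>i}}n\Big). \tag{10}
$$

**Only UE is individually rational.** By (10), the flow $y=0$ is a UE. The usual route never takes longer than $u_i$, so $v_{(i,k)}\le u_i$.

Let $\mu$ be individually rational. We show by downward induction on $i$ that $Y_i=0$ almost surely. Assume that $Y_{>i}=0$ almost surely, which is trivially true for $i=N$. By (10), the total time of pair $(i,k)$ then exceeds $(m_i/n)u_i$ by

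$$
a_i\Big[y_{ik}\Big(\frac{m_i}n+Y_i\Big)-\Big(\frac{m_i}n-y_{ik}\Big)y_{ik}\Big]=a_i\,y_{ik}(Y_i+y_{ik}).
$$

Individual rationality requires this nonnegative quantity to have expectation at most zero. Thus $y_{ik}=0$ almost surely for every $k$, which completes the induction.

**The ratio.** The UE costs

$$
C_0=\sum_{i=1}^Nm_iu_i=\sum_{j=0}^Na_jg_j^2 .
$$

If every pair takes its detour, then $Y_i=m_i$ and $Y_{>i}/n=g_i$. By (10), this flow costs

$$
C_1=C_0-\sum_{i=1}^Na_im_i\Big(g_i-m_i-\frac{m_i}n\Big).
$$

Let $N\to\infty$ with $n$ fixed. Then $g_j$ increases to $2\lambda^j$. Since $(1+1/n)\lambda^2=1-(2n+1)^{-2}$, we have $\sum_{i\ge1}a_i\lambda^{2i}=4n$. By dominated convergence,

$$
C_0\to4+16n,\qquad C_0-C_1\to4n\Big(1-\frac1n\Big).
$$

Therefore

$$
\frac{C_0}{C^*}\ge\frac{C_0}{C_1}\to\frac{4n+1}{3n+2},
$$

and the last expression tends to $4/3$ as $n\to\infty$. $\blacksquare$
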